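# Sharp Rates for Kernel Operator Learning under Shifts of Input Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator surrogates are often evaluated on random inputs whose amplitudes were not seen in training. For Gaussian random fields, such a shift makes the test law singular with respect to the training law, so change-of-measure bounds degenerate as sensors are added. We show that the in-distribution error nevertheless controls the shifted error, through a Hölder inequality valid for every stationary kernel and every number of sensors and outputs. Kernel interpolation from $N$ samples therefore has mean-square error at most $N^{-\theta+o(1)}$, where $\theta$ depends only on the training and test variances. For product Matérn kernels and sufficiently rough inputs, no algorithm has a better exponent. If the variances of several inputs are sampled independently, $\theta$ is an explicit harmonic measure, set by the most shifted input. If they are held fixed, varied together, or varied one at a time, $\theta$ vanishes at generic test variances.

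## 1 Introduction

A kernel surrogate for a map $G:X_1\times\cdots\times X_J\to Y$ encodes the inputs, regresses between the encoded spaces, and decodes the result. Weihs, Liao, Sun and Schaeffer [1] bound the error of such surrogates on the ball that the training inputs fill. Their experiments go beyond this guarantee. Among other shifts, they change the amplitude or variance of one or several inputs, and the outcome depends on the equation and on the shift. We ask:

> How accurate must the surrogate be at amplitudes it has never seen, uniformly in the number of sensors? How should the amplitudes of several inputs be varied in training?

One might expect that no guarantee exists. A Matérn native space on $\mathbb R^d$ is a Sobolev space and contains bump functions, so the error need not be analytic. Moreover, if a Gaussian field $g$ has covariance of infinite rank, the laws of $\sqrt t\,g$ for different $t$ are mutually singular. With $d$ sensors, moments of their likelihood ratio grow exponentially in $d$.

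Our starting point is that the *mean square* of the error is a bounded holomorphic function of the input variances, whatever the smoothness of the kernel. Conversely, for product Matérn kernels and rough inputs, powers of any bounded holomorphic function can essentially be realized as errors. The learning problem thus reduces to an extremal problem of complex analysis.

### 1.1 Main Contributions

1. **A dimension-free transfer inequality.** Theorem 3.1 shows, for every stationary kernel, that
$$
\text{Shifted error}\;\le\;(\text{Error at training amplitudes})^{\theta}\,(\text{RKHS norm of the error})^{1-\theta}.
$$
If the training variances fill $(0,1]$ and the test variance is $t>1$, then $\theta=\frac2\pi\arcsin(1/t)$. Doubling the variance gives $\theta=1/3$.

2. **Algebraic rates under singular shifts.** With $N$ samples and data-consistency error $\varepsilon$, kernel ridge regression has mean-square error at most $(\varepsilon^2+N^{-1})^{\theta}N^{o(1)}$ (Theorem 3.3). For $\varepsilon=0$ this covers plain interpolation.

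3. **Matching lower bounds.** For product Matérn kernels, $\theta$ is the minimax exponent for any compact set of training variances satisfying a mild sampling condition. This holds already for one fixed choice of Gaussian fields (Theorem 3.4). For all other Gaussian fields, Corollary 3.6 brackets the exponent for upward shifts.

4. **A design rule for multiple inputs.** Independent variation of the amplitudes gives the exponent of the hardest single input. Joint or one-at-a-time variation gives exponent zero (Section 3.5).

### 1.2 Related Works

**Kernel operator learning.** The framework of [1] extends that of Batlle et al. [2]. Kempf [3] balances samples against resolution, and Shi, Yang and Zhou [4] obtain resolution-independent rates through limiting kernels. These estimates concern the training domain or the training law.

**Distribution shift.** Ma, Pathak and Wainwright [5] obtain optimal kernel rates when the likelihood ratio is bounded or has a finite second moment. Shifts beyond this regime have been treated for low-degree polynomials [6] and for linear operators [7]. Wasserstein bounds [8] contain a term that does not decay with $N$. Adcock, Brugiapaglia and Wang [9] study extrapolation for high-dimensional functions and neural operators, and Quackenbush and Atzberger [10] extend trained neural operators by kernel approximation. For Matérn kernels in fixed dimension, the worst-case error at a point vanishes only if data accumulate there; see [11]. We know of no earlier algebraic rate for a Matérn native space under mutually singular shifts.

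**Analytic continuation.** Power laws given by harmonic measure are classical [12]. The exponent $\frac2\pi\arcsin(1/t)$ appears in the work of Brown and Grabovsky [13] on extrapolating completely monotone functions, and three-lines arguments yield minimax rates in population recovery [14]. The rigidity of isotropic kernels in infinite dimensions goes back to Lévy; see [15]. Our lower bounds use the idea that the high frequencies of a kernel act as a diagonal term [16, 17]. The contribution here is the two-sided reduction of out-of-distribution kernel learning to analytic continuation in the variances.

**Organization of the paper.** Section 2 introduces the kernels and the exponent. Section 3 states the results. All proofs are in Appendix A.

## 2 Background

### 2.1 General Notation

Hilbert spaces are real and separable. We write $\mathbb H=\{u\in\mathbb C:\operatorname{Re}u>0\}$, and $\mathcal B$ for the set of holomorphic functions on $\mathbb H^J$ bounded by $1$. Throughout, $L=\log N$ and $\log_+x=\max\{0,\log x\}$.

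As in [1], $E_X:X\to Z_X$ and $E_Y:Y\to Z_Y$ are bounded linear encoders, with decoders $D_X$ and $D_Y$. The encoded target is $G_{\rm enc}=E_Y\circ G\circ D_X$. A surrogate $\widehat G:Z_X\to Z_Y$ gives $\overline G=D_Y\circ\widehat G\circ E_X$, and
$$
\|G(x)-\overline G(x)\|\le\|G(x)-D_YE_YG(D_XE_Xx)\|+\|D_Y\|\,\|(G_{\rm enc}-\widehat G)(E_Xx)\|.
$$
The first term does not depend on the training data. We study the second.

### 2.2 Matérn Kernels

The Matérn kernel with smoothness $\nu>0$ and length scale $\ell>0$ is defined on any Hilbert space by
$$
k(z,z')=\int_0^\infty e^{-\sigma\|z-z'\|^2}\rho(\sigma)\,d\sigma,\qquad
\rho(\sigma)=\frac{c^\nu}{\Gamma(\nu)}\,\sigma^{-1-\nu}e^{-c/\sigma},\qquad c=\frac{\nu}{2\ell^2}.
$$
Here $\rho$ is a probability density, and $1/\rho(\sigma)\le C\sigma^{1+\nu}$ for $\sigma\ge1$.

### 2.3 The Extrapolation Exponent

**Definition 2.1.** Let $K\subset(0,\infty)^J$ be nonempty and bounded, and let $t\in(0,\infty)^J$. Then $\theta_K(t)$ is the largest $\theta\ge0$ such that
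$$
|f(t)|\le\Big(\sup_K|f|\Big)^{\theta}\qquad\text{for all }f\in\mathcal B,
$$
with the convention $0^0=1$.

Constant functions show that $\theta_K\le1$, and $\theta_K=1$ on $K$. This is a version of the relative extremal function of pluripotential theory [18].

For $0\le a<b$, let $\omega_{a,b}$ be the harmonic measure of $[a,b]$ in $\mathbb H\setminus[a,b]$, extended by $1$ on $[a,b]$. Explicitly,
$$
\omega_{a,b}(s)=\frac{I(s)}{I(b)}\quad(s\ge b),\qquad I(s)=\int_s^\infty\frac{dv}{\sqrt{(v^2-a^2)(v^2-b^2)}},
$$
and $\omega_{a,b}(s)=\omega_{a,b}(ab/s)$ for $0<s<a$. In particular, $\omega_{0,b}(s)=\frac2\pi\arcsin(b/s)$ for $s\ge b$.

**Proposition 2.2 (Values of the exponent).**

1. If $K=[a,b]^J$ with $a>0$, or $K=(0,b]^J$ with $a=0$, then $\theta_K(t)=\min_j\omega_{a,b}(t_j)$.
2. If some polynomial vanishes on $K$ but not at $t$, then $\theta_K(t)=0$.

Part 1 is an instance of the classical product property. We prove it for completeness.

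## 3 Main Results

### 3.1 Assumptions

**S.1 (Inputs).** For $t\in(0,\infty)^J$, the encoded input is
$$
z_t=w+\sum_{j=1}^J\sqrt{t_j}\,g_j\in Z_X.
$$
Here $w,g_1,\dots,g_J$ are independent, $g_j$ is centered Gaussian with covariance $Q_j$, and $w$ is arbitrary.

Linear encoders map Gaussian input fields to this form. The term $w$ contains the means and any inputs whose law is not shifted, such as non-Gaussian initial conditions. The space $Z_X$ may be infinite-dimensional.

**R.1 (Kernel).** The operator-valued kernel is $\Gamma=k\,\mathrm{Id}_{Z_Y}$, where $k$ is a continuous stationary kernel on $Z_X$ with $k(z,z)=1$. Its RKHS is $\mathcal H_\Gamma$.

**R.2 (Product Matérn setting).** In addition, $Z_X=Z_1\times\cdots\times Z_J$, $w=0$, and $g_j$ takes values in $Z_j$. The kernel $k$ is a product of Matérn kernels on the $Z_j$, with smoothness parameters $\nu_j$.

Assumption R.1 covers every kernel used by KernelMO-OV and KernelMO-PS in [1]. Assumption R.2 is needed only for lower bounds.

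**L.1 (Training data).** The variance vectors $T_1,\dots,T_N$ are i.i.d. from a law $\mu$ with compact support $K\subset(0,\infty)^J$. Given these, the inputs $U_i$ are independent and distributed as $z_{T_i}$. A target $G_{\rm enc}$ and outputs $S_1,\dots,S_N$ are *$\varepsilon$-admissible* if
$$
\|G_{\rm enc}\|_{\mathcal H_\Gamma}\le1,\qquad\frac1N\sum_{i=1}^N\|S_i-G_{\rm enc}(U_i)\|^2\le\varepsilon^2 .
$$

The differences $S_i-G_{\rm enc}(U_i)$ are the data-consistency residuals of [1].

**L.2 (Bernstein–Markov property).** For every $\zeta>0$ there is $C$ such that $\max_K|p|\le Ce^{\zeta\deg p}\int|p|\,d\mu$ for all polynomials $p$.

The uniform law on a box satisfies L.2, since Legendre expansion gives the factor $(\deg p+1)^{2J}$. So do point masses, uniform laws on segments, and finite mixtures of these.

### 3.2 Transfer Between Amplitudes

For $F\in\mathcal H_\Gamma$, define $\Phi_F(t)=\mathbb E\|F(z_t)\|^2$.

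**Theorem 3.1 (Transfer inequality).** Assume S.1 and R.1, and let $\|F\|_{\mathcal H_\Gamma}\le M$ with $M>0$. Then $\Phi_F/M^2$ is the restriction of a function in $\mathcal B$. Consequently, for every nonempty bounded $K\subset(0,\infty)^J$ and every $t$,
$$
\Phi_F(t)\le\Big(\sup_K\Phi_F\Big)^{\theta_K(t)}M^{2(1-\theta_K(t))}.
$$

The error $F=G_{\rm enc}-\widehat G$ may come from any fitting procedure with values in $\mathcal H_\Gamma$. In particular, uniform bounds on a ball $B_R\subset X$, such as those of [1], carry information outside the ball.

**Corollary 3.2 (Leaving the training ball).** Assume R.1. Suppose that $\|F\|_{\mathcal H_\Gamma}\le1$ and $\|F(E_Xx)\|\le\delta$ on a centered ball $B_R$. Let $g$ be a centered Gaussian input with $\mathbb P(g\notin B_R)\le\tau$. Then, for every $r>1$,
$$
\mathbb E\|F(rE_Xg)\|^2\le(\delta^2+\tau)^{\frac2\pi\arcsin(r^{-2})}.
$$

For example, let $g$ be isotropic in a $d$-dimensional subspace, with $\mathbb E\|g\|^2=R^2/2$ in the Hilbert norm that defines $B_R$. Then $\tau\le e^{-cd}$, while $2g$ lies *outside* the ball with probability at least $1-e^{-cd}$. With many sensors, even a Matérn surrogate is accurate on average in a region that contains no data.

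### 3.3 Learning Rates

Let $\widehat G_\lambda$ minimize $\sum_i\|F(U_i)-S_i\|^2+\lambda\|F\|^2_{\mathcal H_\Gamma}$. For $\lambda=0$, it is the minimum-norm interpolant.

**Theorem 3.3 (Upper bound).** Assume S.1, R.1, L.1 and L.2, and let $\zeta>0$. There is a constant $C$, depending only on $\mu$ and $\zeta$, with the following property. For $N\ge2$, with probability at least $1-1/N$, the estimate
$$
\mathbb E\,\big\|G_{\rm enc}(z_t)-\widehat G_{N\varepsilon^2}(z_t)\big\|^2\le CN^{\zeta}\,(\varepsilon^2+N^{-1})^{\theta_K(t)}
$$
holds simultaneously for all $\varepsilon\in[0,1]$, all $\varepsilon$-admissible targets and outputs, and all $t\in(0,\infty)^J$. The expectation is over an independent test input.

The estimator does not know $t$. The constant does not depend on the kernel, the covariances, the encoders or the number of outputs. If the target lies outside $\mathcal H_\Gamma$, the theorem applies to any approximation of it in $\mathcal H_\Gamma$, with the misfit included in $\varepsilon$.

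### 3.4 Lower Bounds

Given the training inputs, define the minimax error
$$
\mathcal E_N(t,\varepsilon)=\inf_{\mathcal A}\ \sup_{\varepsilon\text{-admissible}}\ \mathbb E\,\|G_{\rm enc}(z_t)-\mathcal A(\mathbf U,\mathbf S)(z_t)\|^2 .
$$
The infimum is over all algorithms, which may know $t$ and the $Q_j$. The next assumption says that the inputs have many directions of comparable variance.

**S.2 (Roughness, with parameters $\gamma\in(0,1)$ and $N$).** Each $Q_j$ has trace at most $1$ and eigenvalues $q_{j,1}\ge q_{j,2}\ge\cdots$. There is an integer $m_j\ge0$ such that $s_j=\sum_{i>m_j}q_{j,i}$ satisfies
$$
s_j\ge\frac1L,\qquad q_{j,m_j+1}\le\frac{\gamma s_j}{L},\qquad\sum_{i\le m_j}\Big(1+\log_+\frac{Lq_{j,i}}{s_j}\Big)\le\gamma L .
$$

The following spectra, normalized to trace one, satisfy S.2 (see Appendix A.2):

- **(a)** $d$ equal eigenvalues, with $d\ge\gamma^{-1}\log N$;
- **(b)** $q_i\propto i^{-p}$ with $1<p\le1+\gamma^2/4$, for all large $N$;
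- **(c)** $q_i\propto i^{-1}\log^{-2}(i+1)$, for every $\gamma$ and all large $N$.

**Theorem 3.4 (Matching lower bound).** Assume S.1, R.2 and L.1. Fix $K$, $t$, the Matérn parameters and $\zeta>0$. There exist $\gamma>0$ and $N_0$ such that, if $N\ge N_0$ and S.2 holds, then with probability at least $1-1/N$,
$$
\mathcal E_N(t,\varepsilon)\ge N^{-\zeta}\,(\varepsilon^2+N^{-1})^{\theta_K(t)}\qquad\text{for all }\varepsilon\in[0,1].
$$

For the fixed fields in (c), under L.2, Theorems 3.3 and 3.4 give
$$
\mathcal E_N(t,0)=N^{-\theta_K(t)+o(1)}\quad\text{in probability},
$$
and kernel interpolation attains this rate. A weaker lower bound holds without any roughness.

**Proposition 3.5 (Lower bound for every field).** Assume S.1, R.2 and L.1, with fixed covariances and $Q_1\ne0$. Suppose that the first coordinate is at most $b$ on $K$, and that $t_1>b$. Then, for every $\zeta>0$, with probability tending to one,
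$$
\mathcal E_N(t,0)\ge N^{-b/t_1-\zeta}.
$$

### 3.5 Consequences for Multiple Inputs

**Corollary 3.6 (Independent variation).** Assume S.1, R.2 and L.1, with fixed nonzero covariances and $\mu$ uniform on $[a,b]^J$, where $0<a<b$. Suppose that all $t_j\ge a$ and $t_*=\max_jt_j>b$. For every $\zeta>0$, with probability tending to one,
$$
N^{-b/t_*-\zeta}\le\mathcal E_N(t,0)\le N^{-\omega_{a,b}(t_*)+\zeta}.
$$
The exponent $b/t_*$ is exact when all $Q_j$ have finite rank. The exponent $\omega_{a,b}(t_*)$ is exact for the fields in (c).

As $a\to0$, the second exponent tends to $\frac2\pi\arcsin(b/t_*)\ge\frac2\pi\,b/t_*$. In this limit, passing from finitely many sensors to infinitely many costs at most a factor $2/\pi$ in the exponent, although the training and test laws become singular.

Proposition 2.2 also compares ways of generating training data. For the fields in (c), the minimax exponents are as follows.

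| Training variances | Test variance | Exponent |
|---|---|---|
| independent and uniform on $[a,b]$ | any $t$ | $\min_j\omega_{a,b}(t_j)$ |
| finitely many values | any other value | $0$ |
| varied together, $T_{i,1}=T_{i,2}$ | $t_1\ne t_2$ | $0$ |
| one at a time, $(T_{i,1}-1)(T_{i,2}-1)=0$ | $t_1\ne1$ and $t_2\ne1$ | $0$ |

The exponent is zero in the last two rows even when each test variance separately occurs in training.

**Remark 3.7 (Relation to the experiments of [1]).** The Gaussian coefficients in [1] are trained at a single variance, but they are very smooth and do not satisfy S.2 for small $\gamma$. The second row therefore does not conflict with the small errors reported there under variance shifts. It shows that such behavior cannot be guaranteed uniformly over input fields. Randomizing the training variance restores a guarantee.

## 4 Conclusion

For Gaussian inputs and stationary kernels, extrapolation in amplitude is governed by analytic continuation in the variances. This yields an algebraic rate independent of the number of sensors, a matching lower bound, and a rule for sampling the amplitudes of several inputs.

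The rates are sharp only up to factors $N^{o(1)}$. For infinite-rank fields that fail S.2, we bracket the exponent but do not determine it. Changes of correlation length are not covered.

## References

1. A. Weihs, C. Liao, J. Sun, H. Schaeffer. Kernel methods for learning operators with multiple inputs and outputs. arXiv:2608.11831.
2. P. Batlle, M. Darcy, B. Hosseini, H. Owhadi. Kernel methods are competitive for operator learning. *J. Comput. Phys.* 496, 2024.
3. R. Kempf. Kernel-based operator learning: error analysis, budget allocation, and a physics-informed extension. arXiv:2607.06287.
4. L. Shi, J.-Q. Yang, D.-X. Zhou. Resolution-independent analysis of encoder–decoder operator learning via limiting kernels. arXiv:2609.13798.
5. C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51, 2023.
6. A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. Preprint, 2024.
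7. M. de Hoop, N. Kovachki, N. Nelsen, A. Stuart. Convergence rates for learning linear operators from noisy data. *SIAM/ASA J. Uncertain. Quantif.* 11, 2023.
8. N. Guerra, N. Nelsen, Y. Yang. Learning where to learn. Preprint, 2025.
9. B. Adcock, S. Brugiapaglia, X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.
10. B. Quackenbush, P. Atzberger. Extending neural operators: robust handling of functions beyond the training set. arXiv:2603.03621.
11. T. Karvonen, C. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.
12. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.
13. H. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* 56, 2024.
14. Y. Polyanskiy, A. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
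15. S. Berman. Isotropic Gaussian processes on the Hilbert sphere. *Ann. Probab.* 8, 1980.
16. K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68, 1992.
17. T. Liang, A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.* 48, 2020.
18. M. Klimek. *Pluripotential Theory*. Oxford, 1991.
19. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
20. E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
21. A. Rudi, G. Canas, L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013.
22. E. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.
23. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

## Appendix A Proofs

### A.1 Proofs of the Background Section

**Proof of Proposition 2.2.** Write $\omega=\omega_{a,b}$. For Part 1 we may assume $t\notin K$.

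*The inequality $\theta_K(t)\ge\min_j\omega(t_j)$.* Put $v_j=t_j$ if $t_j\ge a$, and $v_j=ab/t_j$ otherwise. Let $v=\max_jv_j>b$, so that $\min_j\omega(t_j)=\omega(v)$. The affine map
$$
u\mapsto a+\frac{v_j-a}{v-a}(u-a)
$$
sends $\mathbb H$ into $\mathbb H$, $[a,b]$ into $[a,b]$, and $v$ to $v_j$. If $t_j<a$, compose it with $u\mapsto ab/u$. Together these maps define a holomorphic $\psi:\mathbb H\to\mathbb H^J$ with $\psi((a,b])\subset K$ and $\psi(v)=t$. For $f\in\mathcal B$, the two-constants theorem [19, §4.3] applied to $f\circ\psi$ gives $|f(t)|\le(\sup_K|f|)^{\omega(v)}$.

*The reverse inequality.* It suffices to use functions of one coordinate $t_j\notin[a,b]$. First let $a>0$. The Green equilibrium measure [20, §II.5] is a finite positive measure $m_*$ on $[a,b]$ with
$$
\omega(u)=\int\log\Big|\frac{u+s}{u-s}\Big|\,m_*(ds),\qquad u\in\mathbb H.
$$
Let $V$ be its mass. Choose points $s_{n,i}\in[a,b]$ such that $\frac Vn\sum_{i\le n}\delta_{s_{n,i}}\to m_*$ weakly, and set
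$$
B_n(u)=\prod_{i\le n}\frac{u-s_{n,i}}{u+s_{n,i}}.
$$
Then $|B_n|\le1$ on $\mathbb H$ and $\frac Vn\log|B_n(t_j)|\to-\omega(t_j)$. The function $\log|(u-s)/(u+s)|$ is upper semicontinuous on $[a,b]^2$. Passing to a convergent subsequence of maximizers of $|B_n|$ therefore gives
$$
\limsup_n\frac Vn\log\max_{[a,b]}|B_n|\le-1 .
$$
Hence $\theta_K(t)\le\omega(t_j)$. For $a=0$, use the functions $B_n(u+\beta)$ built for $[\beta,b+\beta]$, and let $\beta\to0$.

For Part 2, let $p$ be the polynomial. A small multiple of $p(u)\prod_j(1+u_j)^{-\deg p}$ belongs to $\mathcal B$ and vanishes on $K$ but not at $t$. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Upper Bounds

**Proof of Theorem 3.1.** First let $Z_X=\mathbb R^d$. By Bochner's theorem, $k(z,z')=\int e^{i\langle\xi,z-z'\rangle}\Pi(d\xi)$ for a probability measure $\Pi$. Every $F\in\mathcal H_\Gamma$ has a representation
$$
F(z)=\int e^{i\langle\xi,z\rangle}v(\xi)\,\Pi(d\xi),\qquad\int\|v\|^2\,d\Pi=\|F\|^2_{\mathcal H_\Gamma},
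$$
where $v$ takes values in the complexification of $Z_Y$. Writing $\Delta=\xi-\xi'$, Fubini's theorem gives
$$
\Phi_F(t)=\iint\langle v(\xi),v(\xi')\rangle\;\mathbb Ee^{i\langle\Delta,w\rangle}\,\exp\Big(-\frac12\sum_jt_j\langle Q_j\Delta,\Delta\rangle\Big)\,\Pi(d\xi)\,\Pi(d\xi').
$$
For $t\in\mathbb H^J$, the integrand is holomorphic in $t$ and bounded by $\|v(\xi)\|\,\|v(\xi')\|$. The integral is thus holomorphic and bounded by $(\int\|v\|\,d\Pi)^2\le M^2$.

For general $Z_X$, take finite-rank orthogonal projections $P_n$ converging strongly to the identity. Restriction to the range of $P_n$ does not increase the RKHS norm. Hence $t\mapsto M^{-2}\,\mathbb E\|F(P_nz_t)\|^2$ extends to an element of $\mathcal B$. Since $F$ is bounded and continuous, these functions converge to $\Phi_F/M^2$ at real $t$. Montel's theorem provides a subsequential limit in $\mathcal B$.

The inequality now follows from Definition 2.1. ∎

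**Proof of Corollary 3.2.** Take $J=1$, $w=0$ and $g_1=E_Xg$. Since $\|F(z)\|\le1$ everywhere, $\Phi_F\le\delta^2+\tau$ on $(0,1]$. Apply Theorem 3.1 and Proposition 2.2 at $t=r^2$. ∎

**Lemma A.1 (From averages to maxima).** Assume L.2 and let $0<\zeta<1$. There is $C=C(\mu,\zeta)$ such that, for $f\in\mathcal B$ and $y>0$, the bound $\int|f|\,d\mu\le y$ implies $\max_K|f|\le Cy^{1-\zeta}$.

*Proof.* We may assume $y<1$. Choose $0<a<b$ with $K\subset[a,b]^J$, and put $\kappa=1-a/b$. The polydisc with center $(b,\dots,b)$ and radius $b$ lies in $\mathbb H^J$. By Cauchy's estimates, the Taylor polynomial $p_n$ of total degree $n$ at this center satisfies $|f-p_n|\le\kappa^n/(1-\kappa)$ on $K$. Assumption L.2 gives
$$
\max_K|f|\le C\kappa^{-\zeta n}(y+\kappa^n).
$$
Take $n=\lceil\log y/\log\kappa\rceil$. ∎

**Proof of Theorem 3.3.** We may assume $\zeta<1$. Let
$$
\Sigma=\mathbb E\,k(\cdot,U_1)\otimes k(\cdot,U_1),
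$$
and let $\widehat\Sigma$ be its empirical version. We use the following consequence of the operator Bernstein inequality [21, Lemma 3.6]. For i.i.d. vectors of norm at most one, with probability at least $1-1/N$,
$$
\Sigma\preceq2\widehat\Sigma+C_0\frac{\log N}{N}\,\mathrm{Id},
$$
where $C_0$ is an absolute constant. Summing over the output coordinates, on this event every $F\in\mathcal H_\Gamma$ satisfies
$$
\int\Phi_F\,d\mu\le\frac2N\sum_i\|F(U_i)\|^2+C_0\frac{\log N}{N}\|F\|^2_{\mathcal H_\Gamma}.\tag{A.1}
$$

Let $\lambda=N\varepsilon^2$ and $F=G_{\rm enc}-\widehat G_\lambda$. If $\varepsilon>0$, the objective at $G_{\rm enc}$ is at most $2\lambda$. Hence
$$
\|F\|_{\mathcal H_\Gamma}\le3,\qquad\frac1N\sum_i\|F(U_i)\|^2\le6\varepsilon^2 .
$$
These bounds also hold for $\varepsilon=0$, by the minimum-norm property.

By (A.1), $\int\Phi_F\,d\mu\le C(\varepsilon^2+N^{-1})\log N$. Lemma A.1, applied to $\Phi_F/9$ with $\zeta/2$, gives
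$$
\max_K\Phi_F\le CN^\zeta(\varepsilon^2+N^{-1}).
$$
Theorem 3.1 and $\theta_K(t)\le1$ finish the proof. ∎

#### A.2.2 Lower Bounds

Assume R.2, and write $\|\cdot\|_k$ for the scalar RKHS norm. We construct scalar functions and multiply them by a unit vector of $Z_Y$. If $\|F\|_k\le1$ and $|F(U_i)|\le\varepsilon$ for all $i$, then both $F$ and $-F$ are admissible with zero outputs. Therefore
$$
\mathcal E_N(t,\varepsilon)\ge\mathbb E\,F(z_t)^2.\tag{A.2}
$$

For $\sigma\in(0,\infty)^J$, let $k^\sigma(z,z')=\exp(-\sum_j\sigma_j\|z_j-z_j'\|^2)$. Then $k=\int k^\sigma\rho(\sigma)\,d\sigma$, where $\rho=\prod_j\rho_j$ is the product of the Matérn mixing densities. We use the bound
$$
\Big\|\int\psi_\sigma A(\sigma)\,d\sigma\Big\|_k^2\le\int\|\psi_\sigma\|^2_{k^\sigma}\frac{A(\sigma)^2}{\rho(\sigma)}\,d\sigma .\tag{A.3}
$$
To verify it, let $\Lambda$ be a finite combination of point evaluations. Its dual norms satisfy $\|\Lambda\|_k^2=\int\|\Lambda\|^2_{k^\sigma}\rho\,d\sigma$. Apply Cauchy–Schwarz to $\int|A|\,\|\psi_\sigma\|_{k^\sigma}\|\Lambda\|_{k^\sigma}\,d\sigma$.

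**Lemma A.2 (Local correction).** Let $N\ge2$ and $0<D\le1$. Suppose that $\|U_{i,1}-U_{l,1}\|\ge D$ for $i\ne l$, and that $|y_i|\le\delta$. Then there is $F_1$ with $F_1(U_i)=y_i$ and
$$
\|F_1\|_k^2\le CN\delta^2(L/D^2)^{\nu_1}.
$$
Moreover, $|F_1(z)|\le2\delta N^{-3}$ whenever $\|z_1-U_{i,1}\|\ge D$ for all $i$.

*Proof.* Let $k^+$ be the part of the mixture with $\sigma_1\ge4L/D^2$. Its diagonal value $v$ is at least $c(L/D^2)^{-\nu_1}$. When the first components of two points are at least $D$ apart, $k^+$ is at most $vN^{-4}$.

The Gram matrix of $k^+$ is therefore diagonally dominant, and the coefficients of the interpolant $F_1=\sum_i\alpha_ik^+(\cdot,U_i)$ satisfy $|\alpha_i|\le2\delta/v$. This gives the pointwise bound. Since $k-k^+$ is positive definite,
$$
\|F_1\|_k^2\le\|F_1\|^2_{k^+}=\sum_i\alpha_iy_i\le2N\delta^2/v.\qquad∎
$$

**Proof of Theorem 3.4.** We may assume $\zeta\le1$. Put $\theta'=\theta_K(t)+\zeta/4$. The constants below may depend on the fixed data of the theorem and on $\gamma$, but not on $N$, $\varepsilon$ or the $Q_j$.

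*Step 1: a holomorphic profile.* By Definition 2.1, some $f\in\mathcal B$ satisfies $|f(t)|>(\max_K|f|)^{\theta'}$. Replacing $f$ by $f(u)\overline{f(\bar u)}$, we may assume that it is real at real points. Choose $\kappa\in(0,1)$ with $\max_K|f|<\kappa$ and $|f(t)|>\kappa^{\theta'}$.

By continuity, there is $\beta\in(0,1/2)$ such that $\tilde f(u)=f(u+(\beta,\dots,\beta))$ satisfies
$$
|\tilde f(T_1r_1,\dots,T_Jr_J)|\le\kappa,\qquad|\tilde f(t_1r_1,\dots,t_Jr_J)|\ge\kappa^{\theta'}\tag{A.4}
$$
for all $T\in K$ and all $r\in[1-\beta,1+\beta]^J$. Fix $\gamma>0$ so small that
$$
2\sqrt{5\gamma}+10\gamma\le\beta,\qquad J\gamma+12\sqrt\gamma\,|t|_1\le\zeta/2,
$$
where $|t|_1=\sum_jt_j$.

Set $\delta=\max\{\varepsilon,N^{-1/2}\}$ and $n=\lceil\log\delta/\log\kappa\rceil$, so that $\kappa\delta\le\kappa^n\le\delta$. The function
$$
H(u)=\tilde f(u)^n\prod_j(1+u_j)^{-1}
$$
is holomorphic for $\operatorname{Re}u_j>-\beta$. On this tube, $\int_{\mathbb R^J}|H(x+iy)|^2dy\le(2\pi)^J$. By the Paley–Wiener theorem for tubes [22, Chapter III], there is a real function $h$ with
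$$
H(u)=\int_{(0,\infty)^J}e^{-\tau\cdot u}h(\tau)\,d\tau,\qquad\int e^{2\beta|\tau|_1}h(\tau)^2\,d\tau\le1.\tag{A.5}
$$

*Step 2: realization in the RKHS.* In an eigenbasis of $Q_j$, split $z_j=(z_j',z_j'')$, where $z_j'$ consists of the first $m_j$ coordinates $z_{j,i}$. Put
$$
\tau_0=\sqrt\gamma\,L,\qquad\alpha_{j,i}=\min\Big\{\frac1{q_{j,i}},\frac{\tau_0}{s_j}\Big\},\qquad u_j(z)=\frac{\|z_j''\|^2}{s_j}.
$$
Define
$$
\psi(z)=\exp\Big(-\sum_j\sum_{i\le m_j}\alpha_{j,i}z_{j,i}^2\Big),\qquad F_0(z)=\psi(z)\,e^{-\tau_0|u(z)|_1}H(u(z)).
$$
By (A.5), $F_0=\int\psi_{\sigma(\tau)}h(\tau)\,d\tau$, where
$$
\sigma_j(\tau)=\frac{\tau_0+\tau_j}{s_j},\qquad\psi_\sigma(z)=\psi(z)\prod_je^{-\sigma_j\|z_j''\|^2}.
$$

Consider the RKHS of $e^{-\sigma(x-x')^2}$ on $\mathbb R$, with $\sigma\ge\alpha$. A Fourier computation shows that $e^{-\alpha x^2}$ has squared norm
$$
\frac{\sigma/\alpha}{\sqrt{2\sigma/\alpha-1}}\le\sqrt{\sigma/\alpha}.
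$$
Each factor $e^{-\sigma_j\|z_j''\|^2}$ is a kernel section and has norm one. Moreover,
$$
\frac{\sigma_j(\tau)}{\alpha_{j,i}}=\Big(1+\frac{\tau_j}{\tau_0}\Big)\max\Big\{1,\frac{\tau_0q_{j,i}}{s_j}\Big\}.
$$
The last condition in S.2 includes $m_j\le\gamma L$. Together with $\tau_0\le L$ and $\sqrt\gamma\le\beta$, it gives
$$
\|\psi_{\sigma(\tau)}\|^2_{k^{\sigma(\tau)}}\le\prod_jN^{\gamma/2}e^{m_j\tau_j/(2\tau_0)}\le N^{J\gamma/2}e^{\beta|\tau|_1}.
$$

For large $N$ we have $1\le\sigma_j(\tau)\le L(L+\tau_j)$, and so $1/\rho(\sigma(\tau))\le CL^Ce^{\beta|\tau|_1}$. The change of variables from $\sigma$ to $\tau$ in (A.3) contributes the factor $\prod_js_j\le1$. Thus (A.3) and (A.5) yield, for large $N$,
$$
\|F_0\|_k^2\le CL^CN^{J\gamma/2}\le N^{J\gamma}.\tag{A.6}
$$

*Step 3: the training points.* For independent standard normals $\xi_i$ and weights $c_i\ge0$, [23, Lemma 1] gives
$$
\mathbb P\Big(\Big|\sum_ic_i(\xi_i^2-1)\Big|>2\|c\|_2\sqrt x+2\|c\|_\infty x\Big)\le2e^{-x}.
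$$
Take $c_i=q_{j,i}/s_j$ for $i>m_j$, and $x=5L$. By S.2, both $\|c\|_2^2$ and $\|c\|_\infty$ are at most $\gamma/L$. Hence
$$
\mathbb P\big(\big|\,\|g_j''\|^2/s_j-1\big|>\beta\big)\le N^{-4}.\tag{A.7}
$$

Let $a\le1$ be a positive lower bound for all coordinates of $t$ and of the points of $K$, and put $D^2=a/(2L)$. Given the variances, $U_{i,1}''-U_{l,1}''$ is distributed as $\sqrt{T_{i,1}+T_{l,1}}\,g_1''$. By (A.7) and a union bound, for large $N$ the following hold with probability at least $1-1/N$:
$$
\frac{u_j(U_i)}{T_{i,j}}\in[1-\beta,1+\beta]\ \text{ for all }i,j,\qquad\|U_{i,1}-U_{l,1}\|\ge D\ \text{ for }i\ne l .
$$
This event does not depend on $\varepsilon$. On it, (A.4) gives $|F_0(U_i)|\le\kappa^n\le\delta$.

If $\varepsilon\ge N^{-1/2}$, put $F_1=0$. Otherwise $N\delta^2=1$, and we take $F_1$ from Lemma A.2 with $y_i=F_0(U_i)$. Then $\|F_1\|_k^2\le CL^{2\nu_1}$. In both cases, for large $N$, the function
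$$
F=\frac{F_0-F_1}{2N^{J\gamma/2}}
$$
satisfies $\|F\|_k\le1$ and $|F(U_i)|\le\varepsilon$.

*Step 4: the test point.* Fix such training inputs and consider three events for $z_t$.

- We have $u_j(z_t)/t_j\in[1-\beta,1+\beta]$ for all $j$. By (A.7), this fails with probability at most $JN^{-4}$.
- We have $\psi(z_t)\ge N^{-4\gamma|t|_1}$. Since $\mathbb E[-\log\psi(z_t)]\le\sum_jt_jm_j\le\gamma L|t|_1$, this fails with probability at most $1/4$.
- The first component of $z_t$ is at distance at least $D$ from every $U_{i,1}$. By Anderson's inequality, translating a centered ball does not increase its Gaussian measure. Since $D^2\le t_1s_1/2$, (A.7) shows that this fails with probability at most $N^{-3}$.

For large $N$, all three hold with probability at least $1/2$. On their intersection, (A.4) gives
$$
|F_0(z_t)|\ge cN^{-6\sqrt\gamma|t|_1}\delta^{\theta'},\qquad|F_1(z_t)|\le2\delta N^{-3}.
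$$
The second quantity is negligible, because $\theta'\le2$, $\delta\ge N^{-1/2}$ and $6\sqrt\gamma|t|_1\le1/4$. Therefore
$$
\mathbb E\,F(z_t)^2\ge cN^{-J\gamma-12\sqrt\gamma|t|_1}\delta^{2\theta'}\ge cN^{-3\zeta/4}\delta^{2\theta_K(t)}.
$$
Since $\delta^2\ge(\varepsilon^2+N^{-1})/2$, the theorem follows from (A.2). ∎

**Verification of examples (a)–(c).** For (a), take $m=0$. For (b) and (c), take $m=\lfloor\gamma L/4\rfloor$.

In (b), integral comparison gives
$$
\frac{s}{q_{m+1}}\ge\frac{m+1}{p-1}\ge\frac L\gamma,\qquad s\ge\frac{(m+1)^{1-p}}p .
$$
In (c), $s\asymp1/\log m$ and $s/q_{m+1}\asymp m\log m$. So in both cases the first two conditions of S.2 hold for large $N$.

In both cases, for $i\le m$, we also have $Lq_i/s\le q_i/q_{m+1}\le((m+1)/i)^3$. Since $(m+1)^m/m!\le e^m$, the sum in the third condition is at most $4m\le\gamma L$. ∎

**Proof of Proposition 3.5.** Let $e$ be a unit eigenvector of $Q_1$ with eigenvalue $q>0$, and put $R=\sqrt{2bqL}$. By Gaussian tail and density bounds, with probability tending to one,
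$$
\langle U_i,e\rangle\le R\ \text{ for all }i,\qquad|\langle U_i-U_l,e\rangle|\ge N^{-3}\ \text{ for }i\ne l.
$$

Fix $\beta>0$ and $A\ge1$. Put $z^*=(1+\beta)Re$ and
$$
F_0=A^{-J}\int_{[A,2A]^J}k^\sigma(\cdot,z^*)\,d\sigma .
$$
By (A.3), $\|F_0\|_k\le C_A$. Also $|F_0(U_i)|\le N^{-2A\beta^2bq}$. Choose $A$ large, independently of $N$. Lemma A.2 with $D=N^{-3}$ then gives an interpolant $F_1$ of these values with $\sup|F_1|\le\|F_1\|_k\le N^{-1}$.

Consider the event that $|\langle z_t-z^*,e\rangle|\le1$ and that the component of $z_t$ orthogonal to $e$ has squared norm at most $2\sum_jt_j\operatorname{tr}Q_j$. On this event, $F_0(z_t)\ge c_A>0$. By independence and Markov's inequality, its probability is at least
$$
c\exp\Big(-\frac{((1+\beta)R+1)^2}{2t_1q}\Big)\ge N^{-(1+2\beta)^2b/t_1}
$$
for large $N$. Apply (A.2) to $(F_0-F_1)/(C_A+1)$, with $\beta$ small. ∎

**Proof of Corollary 3.6.** The two bounds follow from Proposition 3.5, Theorem 3.3 and Proposition 2.2. Exactness for the fields in (c) is Theorem 3.4.

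Suppose now that all $Q_j$ have finite rank. Let $\bar t_j=\min\{t_j,b\}$, so that $\bar t\in K$. If $1/p<b/t_*$ and $p'$ is the conjugate exponent, the density of the law of $z_t$ with respect to that of $z_{\bar t}$ lies in $L^{p'}$. The interpolation error $F$ is bounded by $3$, so Hölder's inequality gives
$$
\Phi_F(t)\le C\,\Phi_F(\bar t)^{1/p},
$$
where $C$ depends on the ranks. By Theorem 3.3, $\Phi_F(\bar t)\le CN^{\zeta-1}$. Letting $1/p$ increase to $b/t_*$ and $\zeta$ decrease to $0$ shows that the exponent $b/t_*$ is attained. ∎
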